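\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sig}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Speculative Signature Search in Randomly Pruned Tree Networks:
Linear Speedup with Height-Independent Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A search through a hierarchical index needs a file only if the parent
file contains the pattern, or \emph{signature}, being sought. On $W$
processors, greedy scheduling takes expected time $T_1/W+O(H)$, where
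$T_1$ is the sequential time and $H$ the height. We show that
speculation removes the height term. We work in the random model of Li
and Robertazzi, with common fan-out $n$, at most one uniformly placed
signature per file, and free dispatch. For every height, pool size and
signature probability, the least expected completion time over all
strategies lies between $T_1/W$ and $T_1/W+C$ file scans, where $C$
depends on $n$ alone. The main tool is a strategy that reads further
ahead on branches that have fallen behind schedule. It needs no prior
information and applies to any signature set satisfying inheritance. Up
to factors depending on $n$, it replaces $H$ by
$\sum_k(1+\ln^+(W/m_k))^{-2}$ plus a term at most doubly logarithmic in
$W$, where the $m_k$ are the nonzero layer counts. Matching lower bounds
show that it is minimax optimal, up to such factors, over sets with at
most $m$ signatures per layer in a regular tree of height at least
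$2\lceil\log_n m\rceil$. Early termination of scans is essential. If
results arrive only at the end of a file, a supercritical search with
$p<1$ on $\Theta(T_1)$ processors takes time of order $\ln H$, and we
determine the leading constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{signature} is a pattern to be located in a collection of files.
In a multi-level tree network each internal file summarizes the files
below it, so a summary without a match allows its whole subtree to be
skipped. Pruning saves work, but it creates a chain of dependencies:
whether a file is needed is settled by the scans above it.

This paper asks how fast the search can be made with a pool of $W$
processors. Li and Robertazzi \cite{li2026} compute the expected times of
five strategies on an unbounded pool, and they name the bounded pool as
a next step. Their strategies present a hard choice. Four of them,
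$S_1$--$S_4$, start a node only after its parent has matched. They waste
no work, but their time grows at least linearly with the depth reached.
The fifth, $S_5$, starts every node at once. It finishes within one scan,
but it reads exponentially more files than the search needs.

We show that the latency of $S_5$ and the cost of the sequential strategy
$S_1$ can be attained together, up to constants. There are four results.
Throughout, a file holds at most one signature and is read by one
processor at a time, dispatch is free, and constants may depend on the
fan-out $n$.

First, we give a strategy $S_6$ that uses no information about the
signatures, and we bound its time on every signature set satisfying
inheritance (Theorem~\ref{th:general}). Beyond the work per processor, a
layer with $m\ll W$ signatures costs about $1/\ln^2(W/m)$ rather than one
full scan. One further term accounts for stragglers.

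Second, for the random model of \cite{li2026} with common fan-out, we
determine the optimal expected time to within an additive constant
(Theorem~\ref{th:random}):
\[
 \frac{T_1}{W}\;\le\;T^*(W)\;\le\;\frac{T_1}{W}+C .
\]
The constant is uniform in the height, the pool size and the signature
probability $p$, including at the critical value $p=1/n$.

Third, we determine the minimax time, up to constant factors, when each
layer of a regular tree holds at most $m$ signatures and
$H\ge2\lceil\log_n m\rceil$ (Theorem~\ref{th:minimax}). Strategy $S_6$
attains it, so none of the terms in its bound can be dropped.

Fourth, we show that height independence is due to scans stopping at
their match. Without early termination, the optimum for fixed $1/n<p<1$
on $\Theta(T_1)$ processors is asymptotic to an explicit multiple of
$\ln H$ (Theorem~\ref{th:eof}).

Earlier work is discussed in Section~\ref{sec:related} and the model is
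set out in Section~\ref{sec:model}.
Sections~\ref{sec:general}--\ref{sec:eof} prove the four results in the
order above. Section~\ref{sec:apply} draws the consequences for
reservation cost, Section~\ref{sec:discussion} states the limitations,
and Section~\ref{sec:conclusion} closes the paper.

\section{Related Work}\label{sec:related}

\emph{Signature searching.} The inheritance model is due to Ying and
Robertazzi \cite{ying2014}. Li and Robertazzi \cite{li2026} model the scan
time as a mixture, uniform for a file with a signature and constant for
a file without one. They also define speculative full-tree execution and
the reservation cost. We keep their scan-time model and optimize over
strategies. Table~\ref{tab:scope} compares the two settings.

\begin{table}[!t]
\caption{Setting of \cite{li2026} and of the present paper}
\label{tab:scope}
\centering
\begin{tabular}{lll}
\toprule
Dimension & Li and Robertazzi \cite{li2026} & Present paper\\
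\midrule
Processors & unbounded & any number $W$\\
Strategies & five fixed schedules & all adaptive strategies\\
Placement & random & random or worst case\\
Capacity & one, $K$, unlimited & one\\
Results & formulas and approximations & upper and lower bounds on the optimum\\
\bottomrule
\end{tabular}
\end{table}

\emph{Scheduling and parallel tree search.} The bounds of Graham
\cite{graham1969} and Brent \cite{brent1974} add the work per processor to
the length of the longest dependency chain. Bounds of this form hold for
randomized backtrack search \cite{karp1993} and work stealing
\cite{blumofe1999}. A term proportional to the depth also appears in
recent bounds for collective tree exploration \cite{cosson2026}. Avis and
Devroye \cite{avis2017} analyze the restart overhead of parallel search on
Galton--Watson trees. In these models a node is reached through its
parent, so the depth is a lower bound on the time. We use Graham's
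division of a schedule into saturated and unsaturated time, but our files
can be read before they are known to be needed.

\emph{Speculative execution.} Evaluating a tree of possible futures is
classical in simulated annealing \cite{witte1991}, processor design
\cite{uht1995} and Markov chain simulation \cite{brockwell2006}. For
unpredictable branches it gives a speedup logarithmic in $W$, and a
logarithmic limit has been shown in a model of speculative decoding
\cite{specdec2025}. Partial results have been used to guide speculation in
\cite{angelino2014} and in agent systems \cite{wall2026}. The logarithmic
analyses follow a single true path, in rounds. Here many branches are
alive, all must be completed, and results arrive in continuous time. For
a single path our optimal speedup is of order $\ln^2W$ once
$H\ge\ln^2W$. We know of no earlier work-efficient bound for this problem
that is independent of the height.

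\emph{Probabilistic tools.} Exponential supermartingales, and comparison
with a run in which some information is withheld, are standard devices.
The round structure of Section~\ref{sec:eof} resembles that of Valiant's
doubly logarithmic bound for finding a maximum \cite{valiant1975}. The
facts about branching processes used there are in \cite{athreya1972}.

\section{System Model and Assumptions}\label{sec:model}

\subsection{Tree and Search-Time Model}

The tree is known and has layers $0,\dots,H$, with $H\ge1$. Every node has
at most $n\ge2$ children. The tree is \emph{regular} if every node above
layer $H$ has exactly $n$. Each non-root node holds a file, and the time
to read a whole file is our unit.

\begin{assumption}[Inheritance]\label{as:inherit}
The \emph{signature set} $\Sig$ contains the root, and contains the parent
of each of its other members. Its members are called \emph{occupied}. The
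children of occupied nodes are called \emph{required}.
\end{assumption}

\begin{assumption}[Scan times]\label{as:scan}
An occupied non-root node $v$ has one signature, at position $U_v$. Given
$\Sig$, the positions are independent and uniform on $(0,1)$. The scan of
$v$ ends with a \emph{hit} when the amount read reaches $U_v$. The scan of
an unoccupied node ends with a \emph{miss} when the amount read reaches
$1$.
\end{assumption}

\begin{remark}
Uniformity can be enforced by reading each file cyclically from an
independent random offset. The upper bounds in
Theorems~\ref{th:general}--\ref{th:minimax} then hold for arbitrary fixed
positions.
\end{remark}

\subsection{Search Strategies}

A \emph{strategy} reads at most $W$ files at any moment, each at unit
speed and each by one processor. It may start any file at any time, and
may suspend and resume scans. Its decisions take no time, and depend on
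past hits and misses and on private randomness. A strategy is
\emph{nonspeculative} if it starts a node only after its parent has been
hit, the root counting as hit at time $0$.

The completion time $\T$ is the moment at which all required scans have
ended. Let $T_1$ be the expected total scan time of the required nodes,
which is the expected time of $S_1$. Every strategy satisfies
\begin{equation}\label{eq:trivial}
 \E\T\ge\max\{T_1/W,\;1/2\}.
\end{equation}
Our lower bounds hold for all strategies. The strategies we construct
never suspend or cancel a scan, and their bounds include the time to
finish every scan they dispatch.

\subsection{Information Conditions and Notation}

In Section~\ref{sec:general} the set $\Sig$ is fixed and arbitrary. In the
\emph{unknown-count model} of \cite{li2026}, which we take on a regular
tree, each child of an occupied node is occupied independently with
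probability $p\in(0,1]$. The layer counts $M_k$ then form a Galton--Watson
process with offspring law $\mathrm{Bin}(n,p)$ and mean $\mu=np$, and
\[
 T_1=n\Bigl(1-\frac p2\Bigr)\sum_{k=0}^{H-1}\mu^k .
\]
In this model $T^*(W)$ denotes the infimum of $\E\T$ over all strategies.

We write $\ln^+x=\max\{0,\ln x\}$ and
\[
 b(m)=1+\ln^+(W/m).
\]
The letter $C$ denotes positive constants that depend only on $n$ and may
change from line to line.

\section{Arbitrary Placement of Signatures}\label{sec:general}

\subsection{The Strategy $S_6$}

Suppose that about $2w$ layers below a hit are being read at once. Along
an occupied path, the first hit in the lower $w$ layers arrives after
time about $1/w$. The search therefore descends about $w^2$ layers per
unit time, and a layer with $m$ signatures can afford $w$ of order $b(m)$.

This describes only a typical path. Among exponentially many paths, some
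have long runs of late signatures, and the search must wait for them.
Strategy $S_6$ gives every branch a schedule and increases $w$
exponentially with the branch's lateness. The number of files released is
then doubly exponential in the lateness, and we show that lateness is rare
enough to pay for this.

Nodes are \emph{released} into a first-in first-out queue, each at most
once. A free processor takes the next node and reads it until its scan
ends. The \emph{idle clock} measures the total time so far during which
some processor was free. Let $\tau(u)$ be its value when $u$ is hit, with
$\tau=0$ at the root. The queue is empty while this clock runs, which
gives the following property.

\begin{quote}
(Q) A released node with remaining scan time $r$ finishes before the idle
clock has advanced by more than $r$.
\end{quote}

\begin{definition}[Strategy $S_6$]\label{def:S6}
Let $c=1/(36\ln n)$. Certain occupied nodes are elected \emph{leaders}.
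The root is elected at time $0$, with $\beta=\sigma=c\,b(1)$ and $D=0$.

Suppose that $u$ is hit, and that this is the $j$th hit in its layer. Its
\emph{sponsor} $u'$ is the deepest current leader among its proper
ancestors. If $\dist(u',u)<w(u')$, nothing is done. Otherwise $u$ is
elected, with
\[
 \beta(u)=c\,b(j),\qquad
 \sigma(u)=\min\{\sigma(u'),\beta(u)\},\qquad
 D(u)=D(u')+\frac{6}{w(u')} .
\]
On election, every leader $u$, including the root, sets
\[
 \ell(u)=\tau(u)-D(u),\qquad
 a(u)=\sigma(u)e^{c\ell(u)},\qquad
 w(u)=\bigl\lceil\max\{\beta(u),a(u)\}\bigr\rceil ,
\]
and releases its unreleased proper descendants within distance $2w(u)-1$.
\end{definition}

Here $D$ is a deadline, $\ell$ is the lateness, and $w$ is the
\emph{window}. The strategy uses only the tree and $W$.

\subsection{Expected Search Time}

Fix $\Sig$. Let $m_k$ be its count in layer $k$, let $h$ be its deepest
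nonempty layer, and put $b_k=b(m_k)$ for $k\le h$. Thus $b_0=1+\ln W$.
Define
\begin{equation}\label{eq:PhiLambda}
 \Phi=\sum_{k=0}^{h}\frac1{b_k^2},\qquad
 \Lambda=\max_{0\le k<h}\ \ln^+\frac{\min\{h-k,\;b_0\}}{b_k},
\end{equation}
with $\Lambda=0$ if $h=0$. Note that $\Lambda\le\ln(1+\ln W)$.

\begin{theorem}\label{th:general}
Under Assumptions~\ref{as:inherit} and \ref{as:scan}, for every tree with
fan-out at most $n$, every signature set and every $W\ge1$, strategy $S_6$
scans all required nodes and satisfies
\begin{equation}\label{eq:general}
 \E\T\le C\Bigl(1+\frac{T_1}{W}+\Phi+\Lambda\Bigr).
\end{equation}
\end{theorem}

The proof follows one path at a time. Fix an occupied node $v$. Let
$u_0,u_1,\dots$ be the successive values of the deepest leader on the path
from the root to $v$, with $v$ included. Then $u_0$ is the root and $u_i$
is the sponsor of $u_{i+1}$. Write $w_i=w(u_i)$, let $k_i$ be the layer of
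$u_i$, and put $\delta_i=\tau(u_{i+1})-\tau(u_i)$. By construction
$k_{i+1}\ge k_i+w_i$. Let $I$ be the first index with
$\dist(u_I,v)<2w_I$.

\begin{lemma}[Progress along a path]\label{lem:chain}
The index $I$ exists, $v$ is hit with $\tau(v)\le\tau(u_I)+1$, and the
children of $v$ are released. For $i<I$ we have $\delta_i\le1$.
Conditionally on the history up to the election of $u_i$, the variable
$w_i\delta_i$ is stochastically dominated by an exponential variable of
mean one.
\end{lemma}

\begin{proof}
When $u_i$ is elected, no path node below it has been hit. To see this,
let a path node $z$ be hit while $u_j$, $j<i$, is the deepest leader.
Then $z$ lies above $u_j$, or lies fewer than $w_j$ layers below $u_j$, or
equals $u_{j+1}$. In no case is it below $u_i$.

Suppose $\dist(u_i,v)\ge2w_i$. Once $u_i$ is elected, the $w_i$ path nodes
at distances $w_i,\dots,2w_i-1$ below it are occupied, released and
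unfinished. A hit on any of them elects $u_{i+1}$, unless that has already
happened. By (Q), $u_{i+1}$ exists and $\delta_i$ is at most the least of
their remaining scan times.

The history constrains the position of an unfinished occupied node only to
exceed the amount $x$ already read. The remaining times are therefore
conditionally independent, each uniform on an interval $(0,1-x)$. Hence
$\delta_i\le1$, and for $t\in[0,1]$ the conditional probability of
$\delta_i>t$ is at most $(1-t)^{w_i}\le e^{-w_it}$.

Since the layers $k_i$ increase, $I$ exists. Either $v=u_I$, or $v$ has
been released once $u_I$ is elected, so (Q) bounds $\tau(v)$. If $v$ is a
leader, its children are released. Otherwise they lie within distance
$w(u')$ of its sponsor $u'$ and have been released already.
\end{proof}

\begin{lemma}[Cost of lateness]\label{lem:late}
Let $\mathcal L_v$ be the event that $v$ is a leader with
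$a(v)>4\beta(v)$. Then $\E[n^{2w(v)};\mathcal L_v]\le n^6$.
\end{lemma}

\begin{proof}
Fix an integer $y\ge1$ and put
\[
 g_i=\min\{\sigma(u_i),\,y/4\}\,e^{c\ell(u_i)} .
\]
Then $g_i\le a(u_i)\le w_i$ and $g_0\le y/4$. We claim that $n^{12g_i}$,
stopped at $I$, is a supermartingale.

Let $i<I$ and $z=c(\delta_i-6/w_i)$. Since $\sigma$ does not increase
along the chain, $g_{i+1}\le g_ie^{z}$. Since $|z|\le6c\le1/2$,
\[
 e^z-1\le z+\frac{|z|}2\le c\Bigl(\frac{3\delta_i}{2}-\frac3{w_i}\Bigr).
\]
Using $12c\ln n=1/3$, we obtain
\[
 12(g_{i+1}-g_i)\ln n\le\lambda\,(w_i\delta_i-2),
 \qquad \lambda=\frac{g_i}{2w_i}\le\frac12 .
\]
By Lemma~\ref{lem:chain}, the exponential of the right side has
conditional mean at most $e^{-2\lambda}/(1-\lambda)\le1$. This proves the
claim. As $I$ is a bounded stopping time, $\E n^{12g_I}\le n^{3y}$.

Now suppose that $\mathcal L_v$ holds and $w(v)=y$. Then $y-1<a(v)\le y$,
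so $\sigma(v)\le\beta(v)<y/4$. Being a leader, $v$ belongs to the chain at
an index at least $I$. Hence $\sigma(v)\le\sigma(u_I)$ and
$D(v)\ge D(u_I)$, and Lemma~\ref{lem:chain} gives
$\ell(v)\le\ell(u_I)+1$. It follows that
\[
 y-1<a(v)\le e^cg_I\le2g_I .
\]
By Markov's inequality this has probability at most
$n^{3y-6(y-1)}=n^{6-3y}$. Finally,
$\sum_{y\ge1}n^{2y}n^{6-3y}\le n^6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Lemma~\ref{lem:chain} shows that every required node is scanned. We bound
separately the time during which all processors are busy and the final
value of the idle clock. Let $N=\sum_km_k$. Each occupied non-root node is
required and has mean scan time $1/2$, so $N\le1+2T_1$.

\emph{Busy time.} At most $Y=\sum_un^{2w(u)}$ nodes are released, where
the sum is over leaders. Suppose that a leader is the $j$th hit of its
layer and has $a\le4\beta$. Then $w\le4c\,b(j)+1$, so
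\[
 n^{2w}\le n^2e^{b(j)/2}\le2n^2\bigl(1+\sqrt{W/j}\bigr).
\]
This covers the root, with $j=1$. Summing over $j\le m_k$, and applying
Lemma~\ref{lem:late} to each occupied node, gives
\begin{equation}\label{eq:EY}
 \E Y\le C\sum_{k\le h}\bigl(m_k+\sqrt{Wm_k}\bigr)\le C(N+W\Phi).
\end{equation}
For the last step, $\sqrt{Wm_k}\le m_k$ if $m_k\ge W$, and otherwise
$\sqrt{Wm_k}=We^{-(b_k-1)/2}\le CW/b_k^2$. All processors are busy for a
time at most $Y/W$, whose mean is within \eqref{eq:general}.

\emph{Deadlines.} Fix $v$ with $I\ge1$, and let $1\le i<I$. If
$w_i\ge2w_{i-1}$, then $1/w_i\le1/(2w_{i-1})$. Otherwise consider the
layers $k_i-j$ with $0\le j<\min\{w_i,w_{i-1}\}$. There are at least
$w_i/2$ of them, and they lie in $(k_{i-1},k_i]$. Since
$m_{k_i-j}\ge n^{-j}m_{k_i}$ and $c\,b_{k_i}\le\beta(u_i)\le w_i$, each
satisfies
\[
 b_{k_i-j}\le b_{k_i}+j\ln n\le 2w_i/c .
\]
In both cases, therefore,
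\[
 \frac1{w_i}\le\frac1{2w_{i-1}}
   +\frac8{c^2}\sum_{k_{i-1}<k\le k_i}\frac1{b_k^2}.
\]
Summing over $i$ gives $\sum_{i<I}1/w_i\le2+16\Phi/c^2$. Hence
$D(u_{I-1})\le C(1+\Phi)$.

\emph{Lateness.} Let $w^*$ be the largest window of any leader. Choose
$j<I$ with $\sigma(u_{I-1})=\beta(u_j)$, and put $k=k_j<h$. Since
$w_{I-1}\le\dist(u_{I-1},v)\le h-k$,
\[
 c\,b_k\,e^{c\ell(u_{I-1})}\le a(u_{I-1})\le\min\{h-k,w^*\}
 \le\min\{h-k,b_0\}\max\{1,w^*/b_0\}.
\]
Taking logarithms gives $\ell(u_{I-1})\le C(1+\Lambda+w^*/b_0)$.

\emph{Idle time.} By Lemma~\ref{lem:chain}, $\tau(v)\le1$ if $I=0$, and
otherwise $\tau(v)\le D(u_{I-1})+\ell(u_{I-1})+2$. Nodes are released only
at time $0$ and at hits. By (Q), the final value of the idle clock is at
most
\[
 1+\max_v\tau(v)\le C(1+\Phi+\Lambda+w^*/b_0).
\]
Now $e^{w^*}\le Y$, and $\E Y\le CWN$ by \eqref{eq:EY}. Jensen's
inequality gives
\[
 \E w^*\le\ln(CWN)\le C+2\ln W+N/W .
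\]
Thus $\E w^*/b_0\le C+N/W$, which completes the proof.
\end{proof}

\section{Unknown Number of Signatures}\label{sec:random}

\begin{theorem}\label{th:random}
For every $n\ge2$ there is a constant $C$ such that, in the unknown-count
model on the regular tree, for all $H\ge1$, $p\in(0,1]$ and $W\ge1$,
\[
 \frac{T_1}{W}\le T^*(W)\le\frac{T_1}{W}+C .
\]
The upper bound is attained without suspending or cancelling any scan.
\end{theorem}

We run $S_6$ on the top layers, which carry expected work $O(W)$, and then
stop speculating. Both phases rely on the fact that the width of the
search spends few layers, on average, at any one scale.

\subsection{Layer Widths}

Extend $(M_k)$ to all $k\ge0$. Put $V_j=\sum_{k<j}\mu^k$ and
$\alpha=1/(5n+5)$.

\begin{lemma}\label{lem:width}
For all $p\in(0,1]$, all $z\ge1$ and all integers $j\ge1$,
\begin{align}
 \sum_{k\ge j}\prob(z\le M_k<2z)&\le40\min\{1,(4z/V_j)^{\alpha}\},
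   \label{eq:occupation}\\
 \prob(M_j>0)^2&\le5\bigl(\max\{\mu-1,0\}+1/j\bigr).\label{eq:survival}
\end{align}
\end{lemma}

\begin{proof}
Mark each occupied node of layer $k$ independently with probability
$y_0$. Let $y_k$ be the probability of at least one mark, and $r_k$ that
of exactly one. For $k\ge1$, the number $B$ of children of the root whose
subtree contains a mark has law $\mathrm{Bin}(n,py_{k-1})$, and
\[
 y_k=\prob(B\ge1),\qquad r_k=\prob(B=1)\,r_{k-1}/y_{k-1}.
\]
By concavity in $i$, any $i$ of the $n$ trials contain a success with
probability at least $iy_k/n$. Splitting the trials into groups of sizes
$\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ gives
\begin{equation}\label{eq:two}
 \prob(B\ge2)\ge y_k^2/5 .
\end{equation}

First take $y_0=1$, so that $y_k=\prob(M_k>0)$ is nonincreasing. By
\eqref{eq:two}, $\mu y_{k-1}=\E B\ge y_k+y_k^2/5$. Summing over
$1\le k\le j$ proves \eqref{eq:survival}.

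Next take $y_0=1/(4z)$. If $z\le M_k<2z$, the conditional probability of
exactly one mark is $M_ky_0(1-y_0)^{M_k-1}\ge1/8$. So the left side of
\eqref{eq:occupation} is at most $8\sum_{k\ge j}r_k$. Let
$\pi_k=\prod_{i=1}^k(1-y_i/5)$. By \eqref{eq:two} and induction,
$r_k/y_k\le\pi_k$. Hence
\[
 r_k\le y_k\pi_{k-1}=5(\pi_{k-1}-\pi_k),
 \qquad\text{so}\qquad \sum_{k\ge j}r_k\le5\pi_{j-1}.
\]

It remains to bound $\pi_{j-1}$. We have
$y_k\ge1-e^{-\mu y_{k-1}}\ge\mu y_{k-1}/(1+\mu y_{k-1})$, that is,
$\mu^k/y_k\le\mu^{k-1}/y_{k-1}+\mu^k$. Therefore $y_k\ge\mu^k/G_k$, where
$G_k=4z+\mu+\dots+\mu^k$. Since $G_k\le(n+1)G_{k-1}$,
\[
 y_k\ge\frac{G_k-G_{k-1}}{(n+1)G_{k-1}}
   \ge\frac1{n+1}\ln\frac{G_k}{G_{k-1}} .
\]
Thus $\pi_{j-1}\le(G_0/G_{j-1})^\alpha\le\min\{1,(4z/V_j)^\alpha\}$.
\end{proof}

\subsection{Total Expected Search Time}

\begin{proof}[Proof of Theorem~\ref{th:random}]
The lower bound is \eqref{eq:trivial}. For the upper bound, let $\kappa$
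be the least $j\le H$ with $V_j\ge W$, or $H$ if there is none. Since
$V_{j+1}=1+\mu V_j$ and $V_{\kappa-1}<W$, we have
$V_{\kappa+1}\le(n+1)^2W$.

\emph{Phase 1.} Run $S_6$ on the tree truncated at layer $\kappa$, whose
expected sequential time is at most $nV_\kappa\le CW$. Apply
Theorem~\ref{th:general} conditionally on $\Sig$. The phase takes expected
time at most $C$, provided that $\E\Phi\le C$ and $\E\Lambda\le C$ for the
truncated tree.

Layer $0$ contributes at most $1$ to $\Phi$. The expected number of layers
$k\le\kappa$ with $M_k\ge W$ is at most $V_{\kappa+1}/W$. Every other
nonempty layer has $z\le M_k<2z$ for some power of two $z<W$. By
\eqref{eq:occupation}, these layers contribute at most
$\sum_z40/b(2z)^2\le C$ in expectation. Hence $\E\Phi\le C$.

Let $t\ge4$. If $\Lambda>\ln t$, then $h-k>tb_k\ge t$ for some $k$. When
$\ln\mu\le t^{-1/2}$, inequality \eqref{eq:survival} gives
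\[
 \prob(\Lambda>\ln t)\le\prob(h>t)\le Ct^{-1/4}.
\]
When $\ln\mu>t^{-1/2}$, put $d=\kappa-k$. Then $d>t$ and $b_k<d/t$, so
$M_{\kappa-d}>We^{-d/t}$. Markov's inequality and $\mu^\kappa\le CW$ give
\[
 \prob(\Lambda>\ln t)\le\sum_{d>t}\frac{\mu^{\kappa-d}e^{d/t}}{W}
 \le C\sum_{d>t}e^{-d/(2\sqrt t)}\le Ct^{-1/4}.
\]
Integrating against $dt/t$ shows that $\E\Lambda\le C$.

\emph{Phase 2.} Suppose $\kappa<H$, so that $V_\kappa\ge W$. Let
$f_\kappa$ be the end of Phase 1. For $k>\kappa$, let $f_k\ge f_{k-1}$ be
the first time at which the required nodes of layer $k$ have also
finished. During $[f_{k-1},f_k)$, a free processor takes an unstarted
required node of layer $k$ if there is one. Failing that, it takes an
unstarted child of a layer-$k$ node that has been hit, or else waits. Only
required nodes are read, so the expected time during which all processors
are busy is at most $T_1/W$.

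Let $f'_k\ge f_{k-1}$ be the first time by which all required nodes of
layer $k$ have been started. Then $f_k\le f'_k+1$. During $[f_{k-1},f'_k)$
no processor waits, and before $f'_k$ no node of layer $k+1$ is started.
So each interval $[f_{k-1},f_k)$ adds at most $1$ to the idle clock.

Let $k<H$, and let $Z_{k+1}$ be the total scan time of the required nodes
of layer $k+1$. Suppose that a processor waits at some moment of
$[f'_k,f_k)$. Fewer than $W$ required nodes of layer $k$ are then
unfinished, so at most $nW$ required nodes of layer $k+1$ are unstarted.
At most $W$ others are being read, and at most $W$ units of work have been
done on that layer. Therefore $Z_{k+1}\le(n+2)W$.

The intervals after the first empty layer have length zero. Allowing one
unit each for that layer and for layer $H$, the idle time of Phase 2 is at
most
\begin{equation}\label{eq:idle2}
 2+\#\{k:\ \kappa<k<H,\ M_k\ge1,\ Z_{k+1}\le(n+2)W\}.
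\end{equation}
Given $M_k$, the variable $Z_{k+1}$ is a sum of $nM_k$ independent scan
times $\xi\in[0,1]$, each of mean at least $1/2$. They satisfy
$\E e^{-\xi/W}\le1-\E\xi/(2W)\le e^{-1/(4W)}$. Hence
\[
 \prob\bigl(Z_{k+1}\le(n+2)W\mid M_k\bigr)\le e^{n+2}e^{-M_k/(2W)} .
\]
By \eqref{eq:occupation} with $j=\kappa$, the mean of \eqref{eq:idle2} is
at most
\[
 2+40e^{n+2}\sum_{z\in\{1,2,4,\dots\}}(4z/W)^\alpha e^{-z/(2W)}\le C .
\]
Adding the two phases proves the theorem.
\end{proof}

\section{Bounded Number of Signatures}\label{sec:minimax}

Consider the signature sets in the regular tree that have at most $m$
members in each layer. Let $T^*_m(W)$ be the infimum, over strategies, of
the largest value of $\E\T$ on these sets. The strategy may depend on $m$.

\begin{theorem}\label{th:minimax}
Let $m,W\ge1$ and $H\ge\max\{1,2\lceil\log_nm\rceil\}$. Then, with implied
constants depending only on $n$,
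\begin{equation}\label{eq:minimax}
 T^*_m(W)=\Theta\Bigl(1+\frac{mH}{W}+\frac{H}{b(m)^2}
   +\ln\frac{b(1)}{b(m)}\Bigr).
\end{equation}
Strategy $S_6$ attains this order without knowing $m$.
\end{theorem}

The upper bound follows from Theorem~\ref{th:general}, since $T_1\le nmH$
and $b_k\ge b(m)$. For the lower bound, fix a strategy with finite
worst-case expected time $\overline T$. By \eqref{eq:trivial},
$\overline T\ge1/2$. It suffices to bound each remaining term of
\eqref{eq:minimax} by $C\overline T$.

\subsection{Hidden Paths}

Let $k_0=\lceil\log_nm\rceil$ and $1\le L\le H-k_0$. Occupy $m$ fixed nodes
of layer $k_0$, together with their ancestors. Below each of the $m$
nodes, occupy an independent, uniformly random descending path of $L$
further nodes. For this random set $\E\T\le\overline T$. Taking
$L=H-k_0\ge H/2$ in \eqref{eq:trivial} gives $\overline T\ge mH/(4W)$.

In this section \emph{depth} is measured from layer $k_0$. Let $|v|$ be the
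depth of $v$, and $x_v(t)$ the amount of $v$ read by time $t$. Fix one of
the paths, $\Gamma$. For $0\le d<L$, let $t_d$ be the time of the first hit
on $\Gamma$ at depth greater than $d$. Then $t_d$ is nondecreasing in $d$,
and $t_d\le\T$. For integers $d\ge0$ and $B\ge1$ define
\[
 X_d(t)=\sum_{v\in\Gamma,\ |v|>d}x_v(t),\qquad
 Q_{d,B}(t)=\sum_{|v|>d+B}x_v(t)\,n^{d-|v|}.
\]
The second sum runs over the whole subtree, rooted in layer $k_0$, that
contains $\Gamma$. Write $q_{d,B}=\E Q_{d,B}(\T)$. The $m$ subtrees are
disjoint, the total amount read is at most $W\T$, and
$\sum_{r>B}n^{-r}\le n^{-B}$. Hence
\begin{equation}\label{eq:volume}
 \sum_\Gamma\sum_{d\ge0}q_{d,B}\le n^{-B}\,W\overline T .
\end{equation}

The next lemma says that a hit usually needs substantial reading on the
path, whereas reading far ahead of the last hit seldom lands on the path.

\begin{lemma}\label{lem:silent}
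For $0\le d<L$, $B\ge1$ and $\varepsilon>0$,
\begin{align}
 \E\min\{1,X_d(t_d)\}&\ge1/2,\label{eq:needread}\\
 \E\min\{1,X_{d+B}(t_d)\}&\le\varepsilon+q_{d,B}/\varepsilon .
   \label{eq:blind}
\end{align}
\end{lemma}

\begin{proof}
Define the \emph{$d$-silent run} by treating the nodes of $\Gamma$ deeper
than $d$ as unoccupied. Everything else is kept, including the strategy's
randomness. A tilde marks quantities of this run, with values at
$t=\infty$ taken as limits. The silent run does not depend on the part of
$\Gamma$ below depth $d$, nor on the positions there. It agrees with the
true run until $t_d$. Moreover, $t_d$ is the first time at which
$\tilde x_v$ reaches $U_v$ for some $v\in\Gamma$ with $|v|>d$.

For \eqref{eq:needread}, condition on everything except those positions.
Let $y\in(0,1)$ and $t'=\sup\{t:\tilde X_d(t)\le y\}$. If $X_d(t_d)\le y$,
then $t_d\le t'$, so $U_v\le\tilde x_v(t')$ for one of these nodes. By the
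union bound this has probability at most $\tilde X_d(t')\le y$. Integrating
$\prob(X_d(t_d)>y)\ge1-y$ gives \eqref{eq:needread}.

For \eqref{eq:blind}, condition on everything except the part of $\Gamma$
below depth $d$ and its positions. Let
$t''=\sup\{t:\tilde Q_{d,B}(t)\le\varepsilon\}$. A node $v$ with $|v|>d$
lies on $\Gamma$ with conditional probability at most $n^{d-|v|}$, so
$\E\tilde X_{d+B}(t'')\le\varepsilon$. If $Q_{d,B}(\T)\le\varepsilon$, then
$t_d\le t''$ and $X_{d+B}(t_d)\le\tilde X_{d+B}(t'')$. The complementary
event has probability at most $q_{d,B}/\varepsilon$.
\end{proof}

\subsection{The Rate of Descent}

Take $L=H-k_0$, and let $B$ be the least positive integer with
$n^B\ge16W/m$. Then $B\le C\,b(m)$. Each of the at most $B$ path nodes at
depths $d+B+1,\dots,d+2B$ is read at speed at most one. For $d+B<L$ this
gives
\[
 X_{d+B}(t_{d+B})\le X_{d+B}(t_d)+B\,(t_{d+B}-t_d)+X_{d+2B}(t_{d+B}).
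\]
Truncate at $1$, take expectations, and apply Lemma~\ref{lem:silent} with
$\varepsilon=1/8$:
\[
 \frac14\le8\,(q_{d,B}+q_{d+B,B})+B\,\E(t_{d+B}-t_d).
\]
Let $J=\lceil L/B\rceil-1$. Sum over $d=0,B,\dots,(J-1)B$ and over all
paths. By \eqref{eq:volume},
\[
 \frac{mJ}4\le16n^{-B}W\overline T+mB\overline T\le2mB\overline T .
\]
Thus $\overline T\ge L/(8B^2)-1/8$. Since $L\ge H/2$ and
$\overline T\ge1/2$, we conclude that $H/b(m)^2\le C\overline T$.

\subsection{Stragglers}

Since $b(1)\le b(m)+\ln m$, it remains to prove
\begin{equation}\label{eq:straggler}
 \ln\Bigl(1+\frac{\ln m}{b(m)}\Bigr)\le C\overline T .
\end{equation}
We may assume $m\ge256$. Let $d_0$ be the least positive integer such that
\begin{equation}\label{eq:d0}
 430\cdot0.9^{\,d_0}\sqrt{W\overline T/m}\le1/8 .
\end{equation}
Then $d_0\le C\,b(m)(1+\overline T)$. Put $d_r=2^rd_0$ and
$R=\lfloor\log_2((\log_nm)/d_0)\rfloor$. We show that
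$\overline T\ge R/40$. This implies \eqref{eq:straggler}, because
$\ln m/b(m)\le C\,2^R(1+\overline T)$.

Assume $R\ge1$, and use paths of length $L=d_R\le\log_nm\le H-k_0$. Call a
path \emph{slow} if all its $L$ positions exceed $1/10$. The number of slow
paths is binomial with mean $\nu=0.9^Lm\ge\sqrt m\ge16$. By Chebyshev's
inequality it exceeds $\nu/2$ with probability at least $3/4$.

For $r<R$, let $\phi_r$ be the first time at which $X_{d_r}$ reaches
$1/20$. On a slow path $t_{d_r}\ge\phi_r+1/20$, since a hit needs more than
$1/10$ of a single file to be read. For $r\le R-2$, call the path
\emph{lucky at $r$} if $\phi_{r+1}<t_{d_r}$. A slow path that is never
lucky has $\phi_{r+1}\ge\phi_r+1/20$ for all these $r$, and so forces
$\T\ge R/20$.

Luck at $r$ implies $X_{2d_r}(t_{d_r})\ge1/20$. Apply \eqref{eq:blind} with
$d=B=d_r$, sum over paths using \eqref{eq:volume}, and optimize
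$\varepsilon$:
\begin{equation}\label{eq:lucky}
 \sum_\Gamma\prob(\Gamma\text{ lucky at }r)
 \le40\,m\,2^{-d_r/2}\sqrt{W\overline T/m}.
\end{equation}

Luck and slowness may be correlated, because the strategy can move
processors to paths that show no hits. To separate them, let $E_r$ be the
event that, in the $d_{r+1}$-silent run, $\tilde X_{d_{r+1}}$ reaches
$1/20$ strictly before any hit on $\Gamma$ deeper than $d_r$. This event is
independent of the positions on $\Gamma$ deeper than $d_{r+1}$.

Luck at $r$ implies $E_r$, since the two runs agree until
$t_{d_{r+1}}\ge t_{d_r}$. Conversely, suppose $E_r$ holds, and consider the
moment at which $\tilde X_{d_{r+1}}$ reaches $1/20$. With conditional
probability at least $19/20$, all those deeper positions exceed the amounts
then read. In that case the runs still agree, and the path is lucky at $r$.
Therefore
\[
 \prob(\Gamma\text{ slow and lucky at }r)
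 \le0.9^{\,L-2d_r}\,\prob(E_r)
 \le\tfrac{20}{19}\,0.9^{\,L-2d_r}\,\prob(\Gamma\text{ lucky at }r).
\]

Combine this with \eqref{eq:lucky}, noting that $0.9^{-2}2^{-1/2}<0.9$. The
expected number of slow paths that are ever lucky is at most
\[
 43\,\nu\sqrt{W\overline T/m}\ \sum_{r\ge0}0.9^{\,d_r}\le\nu/8,
\]
by \eqref{eq:d0}. That number is thus below $\nu/2$ with probability at
least $3/4$. So with probability at least $1/2$ some slow path is never
lucky, and $\overline T\ge R/40$. This completes the proof of
Theorem~\ref{th:minimax}.\hfill$\square$

\begin{corollary}[A single match]\label{cor:single}
If the signature set is one uniformly random root-to-leaf path of the
regular tree, the optimal expected time is
$\Theta\bigl(1+H/(1+\ln W)^2\bigr)$.
\end{corollary}

\begin{proof}
This is the distribution used in the descent bound when $m=1$, and that
argument uses only the expected time under this distribution. The upper
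bound is Theorem~\ref{th:general}, since $H/W\le CH/b(1)^2$.
\end{proof}

This is the known-count condition of \cite{li2026} with one signature in
every layer.

\section{Scans Without Early Termination}\label{sec:eof}

We now replace Assumption~\ref{as:scan} by \emph{end-of-file reporting}:
every scan takes one unit and reveals its result only when it ends. Let
$T^*_{\mathrm{eof}}(W)$ be the resulting optimum in the unknown-count
model.

For $\mu>1$, let $\zeta>0$ be the survival probability of $(M_k)$. We use
two standard facts \cite[Ch.~I]{athreya1972}. The ratio $M_k/\mu^k$ has
bounded variance, and it converges almost surely to a limit that is
positive with probability $\zeta$.

\begin{theorem}\label{th:eof}
Fix $n\ge2$ and $1/n<p<1$, and put $\rho=\ln(1/p)/\ln n\in(0,1)$. If
$H\to\infty$ and $W=\Theta(\mu^H)$, then
\[
 T^*_{\mathrm{eof}}(W)=\bigl(\zeta+o(1)\bigr)\frac{\ln H}{\ln(1/\rho)} .
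\]
\end{theorem}

\begin{proof}
For $\gamma\in(0,1)$ define $e_0=H$, $e_{r+1}=\lfloor\gamma e_r\rfloor$,
$d_r=H-e_r$ and $\Delta_r=e_r-e_{r+1}$. Since $\mu=n^{1-\rho}$,
\begin{equation}\label{eq:stage}
 \mu^{d_r}n^{\Delta_r}=\mu^H\,n^{\rho e_r-e_{r+1}} .
\end{equation}

\emph{Upper bound.} Take $\gamma>\rho$. For each $r$ with $e_r\ge1$, stage
$r$ scans all descendants, down to layer $d_{r+1}$, of the occupied nodes of
layer $d_r$. By \eqref{eq:stage} its expected size is at most
$2n\mu^Hn^{-(\gamma-\rho)e_r}$. The $e_r$ are distinct, so these sizes sum to
$O(W)$. A nonempty stage of size $Y$ takes time at most $1+Y/W$.

There are at most $1+\ln H/\ln(1/\gamma)$ stages. All but the first are
empty unless $M_{d_1}>0$, an event whose probability tends to $\zeta$.
Letting $H\to\infty$ and then $\gamma\downarrow\rho$ proves the upper bound.

\emph{Lower bound.} Take $\gamma<\rho$ and $\eta\in(0,1)$, and fix the
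strategy's randomness. Let $A_r$ be the set of nodes of which at least
$\eta$ has been read by time $r(1-\eta)$. Then $A_0$ is empty and
$|A_r|\le Wr/\eta$. Every scan that ends by time $(r+1)(1-\eta)$ belongs to
$A_r$. Consequently, any signature set that agrees with the true one on
$A_r$ produces the same run up to that time, and hence the same sets $A_r$
and $A_{r+1}$.

Call an occupied node of layer $d_r$ \emph{fresh} if none of its proper
descendants lies in $A_r$. Let $F_r$ be the number of fresh nodes, so that
$F_0=1$. Condition on $A_r$, on the occupancy of its nodes, and on the
occupancy of all layers up to $d_r$. By the preceding paragraph, $A_{r+1}$
is then determined, and the subtrees below the fresh nodes are still
independent Galton--Watson trees.

Let $R$ be the largest $r$ with $e_r\ge H^\eta$, so that
$R=(1-\eta+o(1))\ln H/\ln(1/\gamma)$. Put $f_r=\mu^{d_r}H^{-r}$. Suppose
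that $r<R$ and $F_r\ge f_r$. We bound the probability that
$F_{r+1}<f_{r+1}$ in two steps.

First, count the occupied descendants of fresh nodes in layer $d_{r+1}$.
For $r=0$ there are at least $2f_1$ with probability $\zeta-o(1)$. For
$r\ge1$ the count is a sum of $F_r$ independent copies of $M_{\Delta_r}$,
with mean at least $Hf_{r+1}$. By Chebyshev's inequality it is below
$2f_{r+1}$ with probability $O(1/f_r)$. This is exponentially small in $H$,
since $d_r\ge(1-\gamma)H$.

Second, among all layer-$d_{r+1}$ descendants of fresh nodes, at most
$|A_{r+1}|$ have a proper descendant in $A_{r+1}$. Each is occupied with
conditional probability $p^{\Delta_r}$. By Markov's inequality and
\eqref{eq:stage}, at least $f_{r+1}$ of them are occupied with probability
at most
\[
 \frac{|A_{r+1}|\,p^{\Delta_r}}{f_{r+1}}
 =\frac{|A_{r+1}|\,H^{r+1}}{\mu^{d_r}n^{\Delta_r}}
 \le e^{O(\ln^2H)}\,n^{-(\rho-\gamma)H^\eta}.
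\]

Outside these two failure events, $F_{r+1}\ge f_{r+1}$. Summing over $r<R$
shows that $F_R>0$ with probability at least $\zeta-o(1)$, uniformly over
strategies. A fresh node of layer $d_R<H$ has a required child outside
$A_R$, so in that case $\T>R(1-\eta)$. Now let $H\to\infty$, then
$\eta\downarrow0$ and $\gamma\uparrow\rho$.
\end{proof}

\section{Applying the Analysis}\label{sec:apply}

Following \cite{li2026}, the \emph{reservation cost} of a run is the number
of reserved processors times the expected completion time. By
\eqref{eq:trivial} it is at least $T_1$, the cost of $S_1$.

\begin{corollary}\label{cor:cost}
In the setting of Theorem~\ref{th:random}, let $\varepsilon>0$ and reserve
$W=\lceil\varepsilon T_1\rceil$ processors. There is a strategy with expected
time at most $1/\varepsilon+C$ and reservation cost at most
$(1+C\varepsilon)T_1+C$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:random} gives $\E\T\le T_1/W+C$, and hence
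$W\,\E\T\le T_1+CW$.
\end{proof}

For a large search, any fixed percentage above the sequential cost
therefore buys a latency that does not grow with the tree.
Table~\ref{tab:compare} compares the options for a supercritical search. Its
second row holds because, with probability at least $\zeta$, an occupied path
reaches layer $H$. A nonspeculative strategy must scan that path in order,
which takes mean time $H/2$. By \eqref{eq:trivial}, the processor count in
the last row has the least order compatible with bounded expected time.

\begin{table}[!t]
\caption{Orders of growth as $H\to\infty$, for fixed $n$ and $1/n<p<1$}
\label{tab:compare}
\centering
\begin{tabular}{lll}
\toprule
Strategy & Processors & Expected time\\
\midrule
Sequential, $S_1$ & $1$ & $\Theta((np)^H)$\\
Any nonspeculative strategy, including $S_2$--$S_4$ & any number & at least $\zeta H/2$\\
Full tree, $S_5$ & $\Theta(n^H)$ & $\Theta(1)$\\
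Optimum with end-of-file reporting (Theorem~\ref{th:eof}) & $\Theta((np)^H)$ & $\Theta(\ln H)$\\
Optimum with early termination (Theorem~\ref{th:random}) & $\Theta((np)^H)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

\subsection{Bounds and Their Ranges}

No result above uses a mean-field or normal approximation.
Theorems~\ref{th:general}--\ref{th:minimax} hold for all parameter values in
their stated ranges, while Theorem~\ref{th:eof} is asymptotic in $H$.
Theorem~\ref{th:random} is sharp up to its additive constant, which cannot be
omitted, by \eqref{eq:trivial}. Theorem~\ref{th:general} is sharp in the
minimax sense of Theorem~\ref{th:minimax}. We do not claim that it is sharp
for each individual signature set or count profile.

\subsection{Limitations and Extensions}

The constants produced by the proofs are large. We have not optimized them or
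determined their true dependence on $n$. The results describe how the optimum
scales, and they do not show that $S_6$ helps on shallow trees such as the
four-layer example of \cite{li2026}. No simulation or prototype is reported.

Dispatch is free in our model, and the prototype of \cite{li2026} indicates
that synchronization cost can matter. Our bounds exploit hits that arrive
after a small fraction of a scan. They are therefore relevant only when
dispatch is much faster than reading a file. Reporting delays, and files with
several signatures, are not treated here.

\section{Conclusion}\label{sec:conclusion}

In a regular, randomly pruned tree with early-terminating scans and free
dispatch, the best expected search time on $W$ processors is $T_1/W$ plus at
most a constant depending on the fan-out. The height enters only through the
work. The strategy behind this result reads further ahead on late branches,
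and it is also minimax optimal, up to constants, for bounded layer counts in
sufficiently tall regular trees. If scans report only at the end of the file,
a supercritical search with $p<1$ on $\Theta(T_1)$ processors needs time of
order $\ln H$. Finding the best additive constant, and its behavior under a
positive dispatch delay, remain open.

\end{document}
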